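# Polynomial families: Optimal density estimation without regularity conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial family consists of probability densities proportional to a polynomial of degree $k$ in $d$ parameters, with arbitrary measurable functions as coefficients. Examples include squared families, even-order monomial families, tensor networks and discrete graphical models with hidden variables. These models are typically singular and nonconvex, and their likelihood ratios are unbounded. We prove that from $N$ datapoints drawn from any density, one can construct a mixture of members of the family whose expected KL divergence from the target exceeds that of the best member by at most $Cd\log(k+1)/N$. The constant $C$ is universal, and nothing is assumed about the target, the coefficients or the parameter set. The rate is optimal in the worst case for every $d$ and $k$. We also prove a high-probability bound, which shows that no squared family with $n$ features is harder to learn, up to a constant, than a distribution on $n$ points. The proof measures the size of a family by its Hilbert series and uses no covering numbers. The polynomial structure matters: some exponential families admit no finite bound, and some rational families with bounded likelihood ratios require an extra factor $\log N$.

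## 1 Introduction

### 1.1 Tractable families and learnable families

A useful family of densities should be easy to normalise and should be learnable from few datapoints. Tsuchida, Liu, Ong and Sejdinovic (2025) proposed *squared families*,
$$p(x\mid\theta)=\frac{(\theta^\top\psi(x))^2}{z(\theta)},\qquad \psi:\mathbb X\to\mathbb R^n,$$
as an alternative to exponential families. Their normalising constant has a *parameter-integral factorisation*: a single integral normalises the whole family. This holds for any features $\psi$, including those of a pretrained network about which nothing is known.

The statistical guarantee of Tsuchida et al. does depend on the features. For fixed $\psi$ and a fixed target $q$, they show that the excess KL divergence of maximum likelihood is $o_P(N^{-1/2})$. They assume a unique interior KL projection $p_*$ and finiteness of $\int\psi\psi^\top(q/p_*)\,d\mu$. The second condition typically fails when $\theta_*^\top\psi$ crosses zero where $q$ is positive.

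We ask whether the algebraic structure that makes these families tractable for all features also makes them learnable for all features. It does, at the parametric rate, and the reason applies to all of the polynomial models of algebraic statistics.

| Family | Worst-case minimax excess KL risk | Result |
|---|---|---|
| Exponential, $n=3$ | $\infty$ | Theorem 10 |
| Rational, $g(a)=1+(1+a^2)^{-1}$, $n=2$ | $\gtrsim(\log N)/N$ | Theorem 10 |
| Homogeneous, $g(a)=\lvert a\rvert^k$, real $k\ge2$ | $\lesssim n\log(k)/N$ | Theorem 10 |
| Squared | $\asymp n/N$ | Corollary 7, §4.3 |
| Polynomial, $d$ parameters, degree $k$ | $\asymp d\log(k+1)/N$ | Corollary 7, Theorem 9 |

*Table 1: Risk in the worst case over features, base measures and targets. The first four rows are $g$-families, with densities proportional to $g(\theta^\top\psi(x))$. The lower bounds in the last two rows require $N$ to exceed a constant multiple of the numerator.*

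### 1.2 Contributions

In §3 we define polynomial families and a complexity $\kappa$, the logarithm of the Hilbert series of the family at a fixed point. The key step is a new inequality (Lemma 5) that bounds the correlation of the family with random signs by this series, at every sample size.

In §4 we prove the main result (Theorem 6). It is an oracle inequality in KL divergence with leading constant one and remainder $C\kappa/N$, together with a high-probability version. We then give matching lower bounds.

In §5 we consider other $g$-families. The bound in expectation extends to real powers, and it fails for exponential and rational $g$.

Proofs are collected in the Appendix.

**Related works.** The closest result is due to Compton, Lugosi, Mourtada, Qian and Zhivotovskiy (2026). They obtain optimal KL rates without bounded likelihood ratios for finite families and their convex hulls, when the target belongs to the model. Under misspecification their bounds lose logarithmic factors. Their models are polynomial families of degree one. Theorem 6 recovers both of their optimal rates, and it allows any degree, any parameter set and any target. Further comparisons appear in §3.3.

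## 2 Background

**Notation.** Densities are taken with respect to a $\sigma$-finite measure $\mu$ on $\mathbb X$. The datapoints are independent with density $q$, and $Qf=\int fq\,d\mu$. We write $\mathrm{KL}(q:p)=Q\log(q/p)$ and $\log^+=\max(\log,0)$. The letter $C$ denotes universal constants. Throughout,
$$\rho=\frac{99}{100},\qquad \lambda=\frac1{160}.$$

### 2.1 Families of finite span

Let $\mathcal P$ be a family of densities spanning a finite-dimensional space $V$ of functions. The elements of $V$ that vanish almost everywhere all vanish outside one null set, which we delete. The $L^1(\mu)$ norm is then a norm on $V$, so $\mathcal P$ is bounded in $V$. We also delete the points at which every member vanishes. If $q$ charges those points, every $\mathrm{KL}(q:p)$ is infinite and our upper bounds are trivial.

### 2.2 Hilbert functions

For nonempty $\mathcal S\subseteq V$, the *Hilbert function* $H_{\mathcal S}(j)$ is the dimension of the space of polynomials of degree at most $j$ on $V$, restricted to $\mathcal S$. Evaluation at a point of $\mathbb X$ is linear on $V$, so $s\mapsto s(x_1)\cdots s(x_j)$ is such a polynomial.

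For a family of densities, the identity $\int p\,d\mu=1$ lets us homogenise polynomials. Hence $H_{\mathcal P}(j)=\dim\operatorname{span}\{p^{\otimes j}:p\in\mathcal P\}$. This is the number of terms needed to separate parameter from data in the joint density of $j$ datapoints. We write $D=H_{\mathcal P}(1)=\dim V$.

## 3 Polynomial families

**Definition 1 (Polynomial family).** Let $d,k\ge1$, and let $F(\theta,x)$ be a polynomial of total degree at most $k$ in $\theta\in\mathbb R^d$ whose coefficients are measurable functions of $x$. Let $\Theta$ be any nonempty set of parameters for which $F(\theta,\cdot)\ge0$ and $0<z(\theta)=\int F(\theta,x)\,\mu(dx)<\infty$. We call $\{F(\theta,\cdot)/z(\theta)\}_{\theta\in\Theta}$ a *polynomial family* with $d$ parameters and degree $k$.

The following are polynomial families.

- Squared families have $d=n$ and $k=2$. The $m$-squared families, proportional to $\|W\psi(x)\|_2^2$ with $W\in\mathbb R^{m\times n}$, have $d=mn$ and $k=2$. Monomial families of even order $k$ have $d=n$.
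- A discrete Bayesian network with $v$ nodes and $d$ table entries has degree at most $v$, whichever nodes are hidden. This includes latent class models and hidden Markov models.
- A squared tensor network with $v$ cores and $d$ entries in total has degree $2v$.
- A Boltzmann machine on $\{0,1\}$-valued units, with $d$ weights and biases $w_i$, has degree at most $d$ in the variables $e^{w_i}$. Hidden units and unbounded weights are allowed.

### 3.1 Hilbert complexity

**Definition 2 (Hilbert complexity).** For nonempty $\mathcal S\subseteq V$, let
$$\kappa(\mathcal S)=\log\sum_{j\ge0}\rho^jH_{\mathcal S}(j).$$

This quantity does not depend on a parameterisation, and it can only decrease on passing to a subset.

**Lemma 3.**

1. $\kappa(\mathcal S)\ge\log(1+99H_{\mathcal S}(1))\ge\log100$.
2. A polynomial family satisfies $\kappa\le d\log k+(d+1)\log100$ and $D\le\binom{k+d}{d}$.
3. If $\mathcal S$ lies in a complex affine variety of pure dimension $d$ and degree $\Gamma$, then $\kappa(\mathcal S)\le\log\Gamma+(d+1)\log100$.
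4. For $r\in V$, the set $\{(1-\beta)r+\beta s:\beta\in[0,1],\ s\in\mathcal S\}$ has complexity at most $2\kappa(\mathcal S)$.

### 3.2 Large and moderate likelihood ratios

Here $\mathcal S$ is any nonempty bounded set of nonnegative measurable functions in a finite-dimensional space. They need not be normalised. Given a measurable reference function $r>0$, put
$$t_s=\frac sr,\qquad u_s=\frac{t_s-1}{40}.$$

We treat datapoints differently according to the size of $t_s$. For large ratios we use the classical construction of Fekete and Auerbach, known in learning theory as a barycentric spanner (Awerbuch and Kleinberg, 2008).

**Lemma 4 (Fekete sets).** Let $\omega:\mathcal S\to(0,\infty)$ be bounded and let $j\ge0$. There is a set $\mathcal F_j\subseteq\mathcal S$ of size $H_{\mathcal S}(j)$ such that
$$\omega(p)|A(p)|\le2\sum_{s\in\mathcal F_j}\omega(s)|A(s)|$$
for every $p\in\mathcal S$ and every polynomial $A$ of degree at most $j$.

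For moderate ratios we use the next inequality, which is the reason no factor $\log N$ appears in our bounds. Let
$$f(u)=\frac{u-u^2/2}{1+u^2},\qquad v(u)=\frac{u^2}{1+u^2}.$$

**Lemma 5.** For any points $x_1,\dots,x_M$ and independent uniform signs $\sigma_1,\dots,\sigma_M$,
$$\mathbb E\sup_{s\in\mathcal S}\exp\Big(\frac1{10}\sum_{i=1}^M\Big[\sigma_if(u_s(x_i))-\frac14v(u_s(x_i))\Big]\Big)\le e^{\kappa(\mathcal S)}.$$

The left side is an exponential moment of an offset Rademacher process, in the sense of Liang, Rakhlin and Sridharan (2015). The proof grades the tensor $\bigotimes_i(1,u_s(x_i))$ by degree. As $s$ varies, the component of degree $j$ stays in a subspace of dimension at most $H_{\mathcal S}(j)$, however large $M$ is.

### 3.3 Other considerations and related work

**Asymptotic theory.** White (1982) treats misspecified regular models. Singular learning theory (Watanabe, 2009) gives the coefficient of $1/N$ in the Bayes risk of singular models, for a fixed target and under analyticity and moment conditions on the log likelihood ratio. Our bound is less precise for a given target, but it holds at every sample size and uniformly over targets.

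**Entropy methods.** Mixing over a global net loses a factor $\log N$ in parametric problems (Yang and Barron, 1999). The bounds for $\rho$-estimators on VC-subgraph classes also lose a logarithm, and they concern Hellinger distance (Baraud, Birgé and Sart, 2017). The covering bounds of Zhang and Kileel (2023) for polynomial images contain logarithms of both the resolution and the ambient dimension.

**Particular models.** Sample complexity bounds in total variation are known for graphical models with latent variables (Brustle, Cai and Daskalakis, 2020) and for sum-product networks (Aden-Ali and Ashtiani, 2020). Bhattacharyya et al. (2024) give KL bounds with polylogarithmic factors for fully observed Bayesian networks.

**Borrowed ingredients.** We use the progressive mixture rule (Yang and Barron, 1999; Catoni, 2004) inside a loop resembling the greedy mixture construction of Li and Barron (1999). Compton et al. (2026) also localise on one part of the data and aggregate on another. From them we take the idea of smoothing with an average of the surviving candidates. Their ratio covers rely on convexity, and Lemmas 4 and 5 take their place. The high-probability argument also uses star hulls (Audibert, 2007) and a midpoint device (van der Hoeven, Zhivotovskiy and Cesa-Bianchi, 2023).

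## 4 Density estimation

### 4.1 Estimation under model misspecification

**Theorem 6.** There is a universal constant $C$ with the following property. Let $\mathcal P$ be a family of densities whose span has finite dimension $D$, let $\kappa=\kappa(\mathcal P)$, and let $N\ge1$.

(a) There is an estimator $\hat p$ such that, for every density $q$,
$$\mathbb E\,\mathrm{KL}(q:\hat p)\le\inf_{p\in\mathcal P}\mathrm{KL}(q:p)+C\frac{\kappa}{N}.$$

(b) For each $\delta\in(0,1)$ there is an estimator $\hat p$ such that, for every density $q$, with probability at least $1-\delta$,
$$\mathrm{KL}(q:\hat p)\le\inf_{p\in\mathcal P}\mathrm{KL}(q:p)+C\,\frac{\kappa+\log(2D)\log(1/\delta)}{N}.$$

Both estimators are finite mixtures of members of $\mathcal P$.

Lemma 3 turns this into explicit rates. For $m$-squared families we also use $D\le n(n+1)/2$.

**Corollary 7.** For every polynomial family, the remainder in (a) is at most $Cd\log(k+1)/N$. For every $m$-squared family with $n$ features, it is at most $Cmn/N$, and the remainder in (b) is at most
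$$C\,\frac{mn+\log(2n)\log(1/\delta)}{N}.$$

Mixtures cannot be avoided in general. Even for finite families, no rule that selects a member has such a guarantee (Compton et al., 2026, Fact 1). A mixture stays in $V$, so it keeps the parameter-integral factorisation. For a squared family, $\hat p(x)=\psi(x)^\top\hat A\psi(x)$ for a positive semidefinite $n\times n$ matrix $\hat A$.

### 4.2 The estimator

For $t\ge0$ and $u=(t-1)/40$, define the bounded score
$$a_-(t)=\frac14\cdot\frac{u-3u^2/4}{1+u^2}.$$
One *update* takes a family of densities $\mathcal S\subseteq V$, a current density $r>0$, and fresh datapoints $x_1,\dots,x_M,y_1,\dots,y_M$.

1. Give each $s\in\mathcal S$ the weight $\omega(s)=\exp\sum_ia_-(t_s(x_i))$.
2. Choose Fekete sets $\mathcal F_0,\dots,\mathcal F_M$ for $\omega$. Let $\pi$ be the probability measure proportional to $\sum_{j=0}^M\rho^j\sum_{s\in\mathcal F_j}\delta_s$.
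3. For $i=1,\dots,M$, let $\pi_i(ds)\propto\prod_{i'<i}\big(1-\lambda+\lambda t_s(y_{i'})\big)\,\pi(ds)$ and $\bar s_i=\int s\,\pi_i(ds)$.
4. Return
$$r^+=\Big(1-\frac\lambda2\Big)r+\frac\lambda2\cdot\frac1M\sum_{i=1}^M\bar s_i.$$

An update closes a fixed fraction of the gap between $r$ and any member of $\mathcal S$.

**Proposition 8.** Fix $p\in\mathcal S$ with $Q|\log(p/r)|<\infty$.

(a) We have
$$\mathbb E\,Q\log\frac{p}{r^+}\le\Big(1-\frac\lambda2\Big)Q\log\frac pr+\frac{4\kappa(\mathcal S)}M.$$

(b) Suppose that $B\ge3$ and that $s\le e^Br$ for all $s\in\mathcal S$. For $\tau>0$, with probability at least $1-4e^{-\tau}$,
$$Q\log\frac p{r^+}\le\Big(1-\frac\lambda2\Big)Q\log\frac pr+\frac{4\kappa(\mathcal S)+800B\tau}M.$$

Applying Lemma 4 to the whole likelihood would cost $\log H_{\mathcal S}(M)$, which typically grows like $d\log M$. The proof applies it only to the datapoints at which $p/r$ is large. Each of these contributes enough likelihood to pay for one more degree, and Lemma 5 handles the rest.

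The estimator of Theorem 6(a) repeats the update on geometrically growing batches. The estimator of Theorem 6(b) precedes each update by a smoothing step, which creates the bounded ratios needed in Proposition 8(b).

### 4.3 Lower bounds

**Theorem 9.** Let $d,k\ge1$ and $N\ge d\log(k+1)$. There is a polynomial family $\mathcal P$ with $d$ parameters and degree $k$ such that every estimator satisfies
$$\sup_{q\in\mathcal P}\mathbb E\,\mathrm{KL}(q:\hat p)\ge\frac{d\log(k+1)}{192N}.$$

With indicator features, a squared family contains every distribution on $n$ points. The family in Theorem 9 for $k=1$ lives on $4d$ points, so the rate $n/N$ for squared families cannot be improved. In particular, a guarantee that is uniform over targets must depend on $n$.

For distributions on $n$ points, with $N\ge n\ge2$ and $e^{-N}<\delta<e^{-1}$, the optimal high-probability rate is $(n+\log n\log(1/\delta))/N$ (Mourtada, 2025; see Compton et al., 2026, §1.1). For $m=1$, Corollary 7 is therefore optimal in $n$, $N$ and $\delta$ simultaneously.

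## 5 $g$-families

A $g$-family has densities proportional to $g(\theta^\top\psi(x))$ with $\theta\in\mathbb R^n$. Tsuchida et al. (2025) single out exponential and positively homogeneous $g$ on geometric grounds. Uniform learnability separates the exponential families from the symmetric homogeneous ones.

**Theorem 10.**

(a) Let $g(a)=|a|^k$ for real $k\ge2$. For every such $g$-family, the conclusion of Theorem 6(a) holds with remainder $Cn\log(k)/N$.

(b) There is an exponential family $\mathcal P$ with $n=3$ such that $\sup_{q\in\mathcal P}\mathbb E\,\mathrm{KL}(q:\hat p)=\infty$ for every $N$ and every estimator.

(c) Let $g(a)=1+(1+a^2)^{-1}$. For every $N\ge2$ there is a $g$-family $\mathcal P$ with $n=2$ such that $\sup_{q\in\mathcal P}\mathbb E\,\mathrm{KL}(q:\hat p)\ge(\log N)/(CN)$ for every estimator.

The families in (c) have likelihood ratios at most $4$ and uniformly bounded VC dimension. Thus Corollary 7 cannot follow from parameter counting or VC theory alone, even if likelihood ratios are assumed bounded.

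## 6 Conclusion

Polynomial dependence on the parameter is enough for density estimation at the parametric rate. Singularities, zeros of the density, unbounded parameters and misspecification cost at most a universal constant relative to the worst well-specified family with the same $d$ and $k$.

Our results concern sample size only. Fekete sets can be exponentially large, so the estimators are not computationally efficient, and the constants are large and unoptimised. The factor $\log(k+1)$ is necessary in the worst case but not for every family. We leave open whether a polynomial-time estimator attains $n/N$ for all squared families, and whether Theorem 10(a) extends to asymmetric homogeneous $g$.

## Appendix A. Proofs for §3

**Proof of Lemma 3.** Part 1 holds because $H(0)=1$ and $H$ is nondecreasing.

For part 2, point evaluations span the dual of $V$. Hence, on $\Theta$, every linear functional of $F(\theta,\cdot)$ is a polynomial in $\theta$ of degree at most $k$. This includes $z(\theta)$. A polynomial of degree at most $j$ in $F(\theta,\cdot)/z(\theta)$ therefore equals $G(\theta)/z(\theta)^j$ with $\deg G\le jk$. Thus
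$$H(j)\le\binom{jk+d}d\le k^d\binom{j+d}d.$$
Now use $\sum_j\rho^j\binom{j+d}d=(1-\rho)^{-d-1}$.

Part 3 follows in the same way from the bound $H(j)\le\Gamma\binom{j+d}d$, which holds for reduced varieties of pure dimension $d$ and degree $\Gamma$ (Chardin, 1989).

For part 4, a polynomial of degree at most $j$ in $(1-\beta)r+\beta s$ has the form $\sum_{i=0}^j\beta^iA_i(s)$ with $\deg A_i\le j$. The new Hilbert function is therefore at most $(j+1)H(j)$. Factoring monomials gives $H(j)\le H(i)H(j-i)$ for $0\le i\le j$. Hence $(j+1)H(j)\le\sum_{i=0}^jH(i)H(j-i)$, and the new series is at most the square of the old one. ∎

**Proof of Lemma 4.** Let $\Phi(s)$ be the vector of monomials of degree at most $j$ in the coordinates of $s$. The vectors $\omega(s)\Phi(s)$ are bounded and span a space of dimension $H_{\mathcal S}(j)$. Choose a basis from among them whose parallelotope has more than half the supremal volume. By Cramer's rule, every $\omega(p)\Phi(p)$ has coefficients of absolute value at most $2$ in this basis. The claim follows because $A(s)$ is linear in $\Phi(s)$. ∎

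*Measurability.* In all our applications, $\omega$ is continuous and $\mathcal S$ is continuously indexed by a relatively open subset of $\mathcal P$ or of $[0,1]\times\mathcal P$. Suprema, ranks and volumes can therefore be computed along a fixed countable dense set of indices. We select the first tuple that qualifies in a fixed enumeration.

**Proof of Lemma 5.** Write $u_i=u_s(x_i)$, and index the coordinates of $(\mathbb R^2)^{\otimes M}$ by subsets $I\subseteq\{1,\dots,M\}$. Let $\Psi_j(s)$ have coordinate $\prod_{i\in I}u_i$ when $|I|=j$, and $0$ otherwise. Then
$$\Xi(s):=\bigotimes_{i=1}^M(1,\sqrt\rho\,u_i)=\sum_{j=0}^M\rho^{j/2}\Psi_j(s),\qquad\sum_{j=0}^M\|\Psi_j(s)\|^2=\prod_{i=1}^M(1+u_i^2).$$
Each coordinate of $\Psi_j(s)$ is a polynomial of degree at most $j$ in $s$. Since row rank equals column rank, the span of $\{\Psi_j(s):s\in\mathcal S\}$ has dimension at most $H_{\mathcal S}(j)$. Let $(e_{jl})_l$ be an orthonormal basis of this span. Then
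$$\Xi(s)=\sum_{j,l}c_{jl}(s)\rho^{j/2}e_{jl},\qquad\sum_{j,l}c_{jl}(s)^2=\prod_i(1+u_i^2).$$

Define
$$J=\frac1{20}\begin{pmatrix}0&\rho^{-1/2}\\\rho^{-1/2}&-\rho^{-1}\end{pmatrix},\qquad E_\sigma=\bigotimes_{i=1}^M(\mathrm{Id}+\sigma_iJ).$$
Since $\|J\|<1$, the matrix $E_\sigma$ is positive definite. By independence, its mean is the identity. The triangle and Cauchy–Schwarz inequalities give, for every $s$,
$$\frac{\Xi(s)^\top E_\sigma\Xi(s)}{\prod_i(1+u_i^2)}=\frac{\big\|\sum_{j,l}c_{jl}(s)\rho^{j/2}E_\sigma^{1/2}e_{jl}\big\|^2}{\sum_{j,l}c_{jl}(s)^2}\le\sum_{j,l}\rho^je_{jl}^\top E_\sigma e_{jl}.\tag{1}$$
The right side does not depend on $s$, and its mean is at most $e^{\kappa(\mathcal S)}$.

The left side of (1) equals $\prod_i(1+z_i)$, where $z_i=\sigma_if(u_i)/10-v(u_i)/100$. We have $f^2\le\frac54v$ and $v\le1$, so $|z_i|\le0.122\sqrt{v(u_i)}$ and $z_i^2\le0.015\,v(u_i)$. Therefore
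$$\log(1+z_i)\ge z_i-z_i^2\ge\frac1{10}\Big[\sigma_if(u_i)-\frac14v(u_i)\Big].$$
Taking the supremum over $s$ and the mean over $\sigma$ in (1) completes the proof. ∎

## Appendix B. Proofs for §4

### B.1 Scalar inequalities

For $t\ge0$ and $u=(t-1)/40$, we have $1+u/4=1-\lambda+\lambda t$. Define
$$a_\pm(t)=\frac14\Big[f(u)\pm\frac14v(u)\Big],\qquad\ell(t)=e^{-1/8}(1+u/4),\qquad b(t)=\log^+(\rho\,\ell(t)),\qquad\zeta(t)=\log\frac{(1+t)^2}{4t}.$$
This agrees with the definition of $a_-$ in §4.2. We have $\zeta\ge0$, with $\zeta(0)=\infty$, and for $t>0$,
$$2\log\frac{1+t}2=\log t+\zeta(t).\tag{2}$$

**Lemma 11.** For all $t\ge0$:

1. $a_+(t)+\log^+\ell(t)\le\log(1-\lambda+\lambda t)$.
2. $a_-(t)+b(t)\ge2\lambda\log\frac{1+t}2$.
3. $|a_-(t)|\le\min(|\log t|,1)$ and $0\le b(t)\le\min(\log^+t,\zeta(t))$.
4. $\min(|\log t|,B)^2\le2B\zeta(t)$ for all $B\ge3$.

*Proof.* Note that $u\ge-1/40$.

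*Part 1.* It suffices to show that $a_+\le1/8$ and $a_+\le\log(1+u/4)$. The first holds because $4a_+\le u/(1+u^2)\le1/2$. The second is clear for $u>4$, where $a_+<0$. For $-1/40\le u\le4$,
$$4a_+=u-u^2\,\frac{1/4+u}{1+u^2}\le u-\frac{u^2}6\le4\log(1+u/4).$$
The last step uses $\log(1+y)\ge y-2y^2/3$ for $y\ge-1/4$.

*Part 2.* We must show that $4a_-+4b\ge R(u):=\frac1{20}\log(1+20u)$. For all $u$,
$$4a_-=u-u^2\,\frac{3/4+u}{1+u^2}\ge u-u^2,\qquad\frac{d}{du}(4a_-)=-\frac{u^2+3u/2-1}{(1+u^2)^2}.$$

- For $u\le0$, we have $R(u)\le u-10u^2\le u-u^2$.
- For $0\le u\le3/4$, the bound $\log(1+y)\le y/\sqrt{1+y}$ gives $R(u)\le u(1+20u)^{-1/2}\le u(1-u)$. The last step holds because $(1+20u)^{-1/2}$ is convex and equals $1-u$ at both endpoints.
- For $3/4\le u\le1$, the function $4a_-$ decreases to $1/8$. Also $4b\ge4\log(19\rho/16)-1/2>0.14$, while $R\le\frac1{20}\log21<0.16$.
- For $u\ge1$, we use $u/(1+u^2)\le1/2$ and $u^2+3u/2-1\le\frac54(1+u^2)$ to obtain
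$$u\frac d{du}(4a_-+4b-R)\ge-\frac58+\frac45-\frac1{20}>0.$$
The inequality therefore extends from $u=1$ to all larger $u$.

*Part 3.* By Cauchy–Schwarz, $|4a_-|\le\frac54|u|/\sqrt{1+u^2}\le\frac54\min(|t-1|,1)$. Moreover $\min(|t-1|,1)\le2|\log t|$, which gives the first claim. If $b(t)>0$, then $u>1/2$ and $t>21$. In that case $b(t)\le\log(1+t/160)\le\log(t/4)$, which is at most both $\log t$ and $\zeta(t)$.

*Part 4.* With $y=|\log t|$, we have $\zeta=2\log\cosh(y/2)$. This increases in $y$. The ratio $\zeta/y^2$ decreases, because $\tanh(y)/y$ does. At $y=B$ we have $\zeta\ge B-2\log2\ge B/2$, and the claim follows. ∎

**Lemma 12.** Let $y_1,\dots,y_M$ be independent with density $q$. Let the functions $\phi_i$ and $t_i\ge0$ depend only on $y_1,\dots,y_{i-1}$, and suppose that $|\phi_i|\le\min(|\log t_i|,B)$ with $B\ge3$. For $0<c\le1$, with probability at least $1-e^{-\tau}$,
$$\sum_i\phi_i(y_i)\le\sum_iQ\big[\phi_i+c\,\zeta(t_i)\big]+\frac{2B\tau}c.$$

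*Proof.* Let $\gamma=c/(2B)$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ and Lemma 11(4) give $Qe^{\gamma\phi_i}\le\exp(\gamma Q[\phi_i+c\zeta(t_i)])$. Apply Markov's inequality to the resulting supermartingale. ∎

### B.2 One update

The next lemma holds in the setting of §3.2, where $\mathcal S$ and $r$ need not be normalised. Let $\pi$ be given by steps 1 and 2 of the update, and put
$$Z=\int\prod_{i=1}^M\big(1-\lambda+\lambda t_s(y_i)\big)\,\pi(ds),\qquad\Delta=\sup_{s\in\mathcal S}\sum_{i=1}^M\big[a_-(t_s(x_i))-a_+(t_s(y_i))\big].$$

**Lemma 13.** We have $\mathbb Ee^{\Delta/5}\le e^{\kappa(\mathcal S)}$. For every $p\in\mathcal S$,
$$\log Z\ge\sum_ia_-(t_p(x_i))+\sum_ib(t_p(y_i))-\Delta-2\kappa(\mathcal S).\tag{3}$$
Consequently, if $Q|\log t_p|<\infty$,
$$\mathbb E\log Z\ge M\lambda\,Q\log t_p-7\kappa(\mathcal S).\tag{4}$$

*Proof.* Exchange $x_i$ and $y_i$ independently with probability $1/2$. This preserves the law of the data, and it shows that $4\Delta$ has the law of
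$$\sup_s\sum_i\Big[\sigma_i\big(f(u_s(x_i))-f(u_s(y_i))\big)-\frac14v(u_s(x_i))-\frac14v(u_s(y_i))\Big].$$
This is at most $\Delta_x+\Delta_y$, where the two terms are the separate suprema over the $x$ terms and the $y$ terms. By Cauchy–Schwarz and Lemma 5,
$$\mathbb Ee^{\Delta/5}\le\big(\mathbb Ee^{\Delta_x/10}\,\mathbb Ee^{\Delta_y/10}\big)^{1/2}\le e^{\kappa(\mathcal S)}.$$

For (3), let $I=\{i:\rho\,\ell(t_p(y_i))>1\}$ and $j=|I|$. The function $A(s)=\prod_{i\in I}\ell(t_s(y_i))$ is a polynomial of degree at most $j$, and it is positive on $\mathcal S$. By Lemma 4,
$$\exp\Big(\sum_ia_-(t_p(x_i))+\sum_ib(t_p(y_i))\Big)=\rho^j\omega(p)A(p)\le2\rho^j\sum_{s\in\mathcal F_j}\omega(s)A(s)\le2e^{\kappa(\mathcal S)}\int\omega A\,d\pi.$$
For every $s$, the definition of $\Delta$ and Lemma 11(1) give
$$\omega(s)A(s)\le e^\Delta\prod_{i=1}^Me^{a_+(t_s(y_i))}\max\{1,\ell(t_s(y_i))\}\le e^\Delta\prod_{i=1}^M\big(1-\lambda+\lambda t_s(y_i)\big).$$
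Since $\log2\le\kappa(\mathcal S)$, this proves (3).

Finally, $\mathbb E\Delta\le5\kappa(\mathcal S)$ by Jensen's inequality, and $a_-(t)+b(t)\ge\lambda\log t$ by Lemma 11(2) and (2). Taking expectations in (3) gives (4). ∎

**Proof of Proposition 8.** Let $h_i=1-\lambda+\lambda\bar s_i/r$. The posterior normalisers telescope, so $Z=\prod_ih_i(y_i)$. Also $r^+/r=\frac1M\sum_i(1+h_i)/2$. By concavity and (2),
$$2M\,Q\log\frac{r^+}r\ge\sum_iQ\big[\log h_i+\zeta(h_i)\big].\tag{5}$$

For (a), $h_i$ is independent of $y_i$, so the right side of (5) has mean at least $\mathbb E\log Z$. Apply (4), and use $Q\log(p/r^+)=Q\log t_p-Q\log(r^+/r)$.

For (b), we have $|\log h_i|\le B$. By Lemma 11(3), both $|a_-(t_p)|$ and $b(t_p)$ are at most $\min(|\log t_p|,B)$. Each of the following holds with probability at least $1-e^{-\tau}$:
$$\begin{aligned}
\log Z&\le\sum_iQ[\log h_i+\zeta(h_i)]+2B\tau,\\
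\sum_ia_-(t_p(x_i))&\ge M\,Q\big[a_-(t_p)-\tfrac\lambda2\zeta(t_p)\big]-4B\tau/\lambda,\\
\sum_ib(t_p(y_i))&\ge M\,Q\big[b(t_p)-\tfrac\lambda2\zeta(t_p)\big]-4B\tau/\lambda,\\
\Delta&\le5\kappa(\mathcal S)+5\tau.
\end{aligned}$$
The first is Lemma 12 with $c=1$, conditionally on the $x_i$. The next two are Lemma 12 with $c=\lambda/2$, applied to $-a_-(t_p)$ and $-b(t_p)$. The last follows from Lemma 13 and Markov's inequality.

Combine these with (3) and (5), and use $a_-+b-\lambda\zeta\ge\lambda\log t$. We obtain
$$2M\,Q\log\frac{r^+}r\ge M\lambda\,Q\log t_p-7\kappa(\mathcal S)-1600B\tau,$$
which gives (b). ∎

### B.3 Proof of Theorem 6(a)

Let $r_0$ be the average of a Fekete set of degree one for $\mathcal P$, with $\omega=1$. Lemma 4, applied to point evaluations, gives
$$p\le2Dr_0\le e^\kappa r_0\quad\text{for all }p\in\mathcal P.\tag{6}$$
In particular $r_0>0$. Call $r$ *admissible* if it is a finite mixture of members of $\mathcal P$ and $r\ge cr_0$ for some $c>0$. Then $\log(r/r_0)$ is bounded. Updates preserve admissibility.

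Fix $p\in\mathcal P$ with $\mathrm{KL}(q:p)<\infty$. The function $\log(p/r_0)=\log(q/r_0)-\log(q/p)$ is bounded above and has $Q$-integrable negative part. Hence, for every admissible $r$, the function $\log(p/r)$ is $Q$-integrable and
$$Q\log(p/r)=\mathrm{KL}(q:r)-\mathrm{KL}(q:p).$$

Put $\epsilon_l=\kappa(1-\lambda/4)^l$. Obtain $r_{l+1}$ from $r_l$ by an update on fresh data, with $\mathcal S=\mathcal P$ and $M_l=\lceil16\kappa/(\lambda\epsilon_l)\rceil$. By (6), $Q\log(p/r_0)\le\epsilon_0$. Proposition 8(a) and induction give
$$\mathbb E\,Q\log(p/r_{l+1})\le(1-\lambda/2)\epsilon_l+\lambda\epsilon_l/4=\epsilon_{l+1}.$$

Summing a geometric series, the first $T$ updates use at most $C_1\kappa/\epsilon_T$ datapoints, with $C_1$ universal. Take the largest $T$ for which this is at most $N$, or $T=0$ if there is none. In both cases $\epsilon_T\le2C_1\kappa/N$. The estimator $\hat p=r_T$ does not depend on $p$, so we may take the infimum over $p$. ∎

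### B.4 Proof of Theorem 6(b)

Let $\eta=\lambda/24$ and $B=\log(4D/(\eta\lambda))$, so that $3\le B\le C\log(2D)$. A *smoothed update* takes an admissible $r$, a number $\epsilon>0$ and $3M$ fresh datapoints.

1. Let $\mathcal S=\{(1-\beta)r+\beta s:\beta\in[0,1],\ s\in\mathcal P\}$. Using the first $M$ datapoints $x'_i$, let
$$\mathcal S'=\Big\{s\in\mathcal S:\sum_ia_-(t_s(x'_i))>-2M\epsilon\Big\}.$$
2. Let $\bar s$ be the average of a Fekete set of degree one for $\mathcal S'$, with $\omega=1$. Put $r'=(1-\eta\lambda)r+\eta\lambda\bar s$.
3. Run one update with family $\mathcal S'$ and current density $r'$ on the other $2M$ datapoints. Call the result $r^+$.

The set $\mathcal S'$ always contains $r$, and $r^+$ is admissible. By Lemma 3(4) and its proof, $\kappa(\mathcal S')\le\kappa(\mathcal S)\le2\kappa$ and $H_{\mathcal S'}(1)\le2D$. Lemma 4 then gives
$$s\le4D\bar s\le e^Br'\quad\text{for all }s\in\mathcal S'.\tag{7}$$

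**Lemma 14.** Let $p\in\mathcal P$ satisfy $\mathrm{KL}(q:p)<\infty$ and $Q\log(p/r)\le\epsilon$. Suppose that $M\epsilon\ge\frac8\lambda(8\kappa+800B\tau)$. Then with probability at least $1-6e^{-\tau}$,
$$Q\log(p/r^+)\le(1-\lambda/4)\epsilon.$$

*Proof.* We replace $p$ by a member of $\mathcal S$ that is at least as good and is likely to lie in $\mathcal S'$.

*The replacement.* The function $G(\beta)=Q\log(1-\beta+\beta p/r)$ is continuous on $[0,1]$ by dominated convergence, and $G(0)=0$. Let $\beta_0$ be the smallest $\beta$ with $G(\beta)\ge G(1)$. Put $p_0=(1-\beta_0)r+\beta_0p$ and $t=p_0/r$. Then
$$Q\log t=\max\{G(1),0\}\in[0,\epsilon],\qquad\mathrm{KL}(q:p_0)\le\mathrm{KL}(q:p).$$
Minimality gives $G(\beta_0/2)\le G(\beta_0)$. By Lemma 11(3) and (2),
$$Qb(t)\le Q\zeta(t)=2G(\beta_0/2)-G(\beta_0)\le\epsilon.$$

*The replacement lies in $\mathcal S'$.* Apply Lemma 12 with $c=\lambda$, followed by Lemma 11(2). With probability at least $1-e^{-\tau}$,
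$$\sum_ia_-(t(x'_i))\ge M\,Q[\lambda\log t-b(t)]-\frac{2B\tau}\lambda\ge-M\epsilon-\frac{2B\tau}\lambda>-2M\epsilon.$$
On this event $p_0\in\mathcal S'$.

*Smoothing costs little.* Let
$$\Delta'=\sup_{s\in\mathcal S}\Big[\sum_ia_-(t_s(x'_i))-M\,Qa_+(t_s)\Big].$$
This is at most the conditional mean, given the $x'_i$, of the variable $\Delta$ of Lemma 13 formed with an independent second sample. Hence $\mathbb Ee^{\Delta'/5}\le e^{2\kappa}$. With probability at least $1-e^{-\tau}$, we have $\Delta'\le10\kappa+5\tau\le M\epsilon$. On this event, Lemma 11(1) gives
$$Q\log(1-\lambda+\lambda t_s)\ge Qa_+(t_s)\ge-3\epsilon\quad\text{for all }s\in\mathcal S'.$$
Since $r'/r=(1-\eta)+\eta(1-\lambda+\lambda\bar s/r)$, concavity gives $Q\log(r'/r)\ge-3\eta\epsilon=-\lambda\epsilon/8$.

*The update.* Condition on the first $M$ datapoints, and suppose that both events hold. By (7), Proposition 8(b) applies to $\mathcal S'$, $r'$ and $p_0$. With conditional probability at least $1-4e^{-\tau}$,
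$$Q\log\frac p{r^+}\le Q\log\frac{p_0}{r^+}\le\Big(1-\frac\lambda2\Big)\Big(1+\frac\lambda8\Big)\epsilon+\frac{\lambda\epsilon}8\le\Big(1-\frac\lambda4\Big)\epsilon.\qquad∎$$

To finish, start from $r_0$ and run $T$ smoothed updates. In round $l=0,\dots,T-1$, use $\epsilon_l$ from §B.3, $\tau_l=\log(6/\delta)+T-l$, and the smallest $M_l$ allowed by Lemma 14. The failure probabilities sum to at most $\delta\sum_{i\ge1}e^{-i}\le\delta$. Hence $Q\log(p/r_T)\le\epsilon_T$ with probability at least $1-\delta$.

Let $\Lambda=\kappa+\log(2D)\log(1/\delta)$. Since $\log(2D)\le\kappa$, the number of datapoints used is at most
$$\frac C{\epsilon_T}\sum_{i\ge1}(1-\lambda/4)^i\big[\kappa+B(\log(6/\delta)+i)\big]\le\frac{C_2\Lambda}{\epsilon_T},$$
with $C_2$ universal. Choosing $T$ as in §B.3 gives $\epsilon_T\le2C_2\Lambda/N$.

Finally, take a sequence of members $p$ along which $\mathrm{KL}(q:p)$ decreases to its infimum. The events $\{\mathrm{KL}(q:r_T)\le\mathrm{KL}(q:p)+\epsilon_T\}$ decrease, so their intersection has probability at least $1-\delta$. ∎

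### B.5 Proof of Theorem 9

We use the standard fact that the posterior mean density minimises the Bayes KL risk, together with the following form of Fano's inequality.

**Lemma 15.** Let $a$ be uniform on $L\ge2$ values, and let $\nu$ be its posterior given some data. If the mutual information between $a$ and the data is at most $\frac16\log L$, then $\mathbb E(1-\nu(a))^2\ge1/16$.

*Proof.* A draw from $\nu$ equals $a$ with probability $\alpha=\mathbb E\nu(a)$. By data processing, $\mathrm{kl}(\alpha,1/L)\le\frac16\log L$, where $\mathrm{kl}$ is the binary KL divergence. On the other hand, $\mathrm{kl}(3/4,1/L)>\frac16\log L$. Indeed, the left side exceeds $0.13$ for $L=2$, and it exceeds $\frac34\log L-0.57$ for $L\ge3$. Hence $\alpha\le3/4$, and Jensen's inequality gives the claim. ∎

Let $\mu$ be the uniform probability measure on $\{1,\dots,d\}\times\{-1,1\}^{\{0,\dots,k\}}$. Put $\varepsilon^2=d\log(k+1)/(6N)$ and
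$$p_\theta(l,y)=1+\varepsilon y_{\theta_l},\qquad\theta\in\{0,\dots,k\}^d.$$
By Lagrange interpolation in $\theta_l$, this is a polynomial family of degree $k$.

Give $\theta$ the uniform prior. The information in the data about $\theta_l$ is at most the conditional information given the other coordinates. Comparing with the density that is uniform on block $l$, and bounding KL by the $\chi^2$ divergence, shows that this is at most $N\varepsilon^2/d=\frac16\log(k+1)$.

Let $\nu_l$ be the posterior of $\theta_l$. On block $l$, the posterior mean density is $1+\varepsilon\sum_a\nu_l(a)y_a$. Under this density, the conditional mean of $y_{\theta_l}$ differs from its true value by $\varepsilon(1-\nu_l(\theta_l))$. By Pinsker's inequality and Lemma 15, the Bayes risk is at least
$$\frac1d\sum_l\frac{\varepsilon^2}2\,\mathbb E(1-\nu_l(\theta_l))^2\ge\frac{\varepsilon^2}{32}=\frac{d\log(k+1)}{192N}.\qquad∎$$

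## Appendix C. Proofs for §5

**Proof of Theorem 10(a).** Let $k'=2\lfloor k/2\rfloor$, $\alpha=k/k'\in[1,2)$ and $\mathcal S=\{p^{1/\alpha}:p\in\mathcal P\}$. After rescaling $\theta$, each element of $\mathcal S$ has the form $(\theta^\top\psi)^{k'}$. Each has $L^\alpha(\mu)$ norm one, so $\mathcal S$ is bounded after the deletions of §2.1. Also $H_{\mathcal S}(j)\le\binom{jk'+n}n$, which gives $\kappa(\mathcal S)\le Cn\log k$.

Given a density $r>0$, form $\pi$ from $\mathcal S$ and the reference $r^{1/\alpha}$, and regard it as a measure on $\mathcal P$. Let $\lambda'=\lambda/\alpha$. By concavity, $1+\lambda(t^{1/\alpha}-1)\le1+\lambda'(t-1)$. Hence (4) gives
$$\mathbb E\log\int\prod_i\Big(1-\lambda'+\lambda'\frac{s(y_i)}{r(y_i)}\Big)\pi(ds)\ge M\lambda'Q\log\frac pr-7\kappa(\mathcal S).$$
Run steps 3 and 4 of the update with $\lambda'$ in place of $\lambda$. The proof of Proposition 8(a) then applies with $\lambda'\in(\lambda/2,\lambda]$.

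For the initial density $r_0$, average the members of $\mathcal P$ that correspond to an unweighted Fekete set of degree one for $\mathcal S$. Lemma 4 and concavity give $p^{1/\alpha}\le2H_{\mathcal S}(1)r_0^{1/\alpha}$, so $\log(p/r_0)\le2\kappa(\mathcal S)$. The iteration of §B.3, with $2\kappa(\mathcal S)$ in place of $\kappa$, completes the proof. ∎

**Proof of Theorem 10(b).** Take counting measure on $\{0,1,2,\dots\}$ and $\psi(x)=(\mathbf 1_{x>0},x,x^2)$. For an integer $a\ge1$, the parameter $(-a^2,2a,-1)$ gives a density $p_a$ proportional to $1$ at $x=0$ and to $e^{-(x-a)^2}$ elsewhere. Its normalising constant is less than $3$, so $p_a(0)$ and $p_a(a)$ both exceed $1/3$.

Let $\hat p_0$ be the estimate returned when all datapoints are zero. Under every $p_a$, this sample has probability at least $3^{-N}$. Since $\hat p_0(a)\to0$ as $a\to\infty$,
$$\mathrm{KL}(p_a:\hat p_0)\ge\frac13\log\frac1{\hat p_0(a)}-\log2\longrightarrow\infty.\qquad∎$$

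**Proof of Theorem 10(c).** Let $L$ be the least integer with $L\log L\ge6N$, so that $L\le CN/\log N$. Take counting measure on $\{1,\dots,L\}$ and $\psi(x)=(x,1)$. As $c\to\infty$, the density with parameter $(c,-ca)$ converges to
$$p_a(x)=\frac{1+\mathbf 1_{x=a}}{L+1}.$$
On a finite space, the risk of an estimator is lower semicontinuous in $q$. It therefore suffices to bound the Bayes risk for $p_a$ with $a$ uniform.

The $\chi^2$ divergence of $p_a$ from the uniform density is $(L-1)/(L+1)^2\le1/L$. The information in the data about $a$ is thus at most $N/L\le\frac16\log L$. The posterior mean density is $\bar p=(1+\nu)/(L+1)$, and
$$\mathrm{KL}(p_a:\bar p)\ge\sum_x\big(\sqrt{p_a(x)}-\sqrt{\bar p(x)}\big)^2\ge\frac{\big(\sqrt2-\sqrt{1+\nu(a)}\big)^2}{L+1}\ge\frac{(1-\nu(a))^2}{8(L+1)}.$$
By Lemma 15, the Bayes risk is at least $1/(128(L+1))\ge(\log N)/(CN)$. ∎
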